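# On the Hardness of Learning a Single Spiking Neuron with Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a single neuron with programmable synaptic delays and binary coded inputs, and ask whether queries make it learnable. Under standard cryptographic assumptions, a leaky integrate-and-fire neuron driven by rectangular pulses cannot be learned in polynomial time from examples and membership queries, even if the learner may output any circuit and is told all the weights. The same holds for every piecewise smooth continuous response function with a corner at its maximum. For the neuron without membrane integration we answer the questions of Šíma on query learning and on $\Sigma_2^p$-hardness. Proper learning of this neuron requires $2^{\Omega(n)}$ membership and equivalence queries, with no complexity assumption. Deciding whether it can compute a given disjunction of $O(n)$ threshold gates is $\Sigma_2^p$-complete, whereas for functions given in DNF the problem belongs to $P^{NP}$.

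## 1 Spiking Neurons and Queries

A neuron $\mathcal N$ has $n$ binary *inputs* $x_1,\dots,x_n$, real *weights* $w_1,\dots,w_n$, a *bias* $w_0$, and nonnegative *delays* $d_1,\dots,d_n$. The effect of one spike is described by a fixed *response function* $K:\mathbb R\to[0,1]$ that vanishes for $t<0$ and has maximum 1. The *potential* of $\mathcal N$ is

$$V(t)=\sum_{i=1}^n w_ix_iK(t-d_i). \tag{1}$$

The neuron *fires*, and outputs 1, iff $w_0+V(t)\ge0$ for some $t\ge0$. We call $\mathcal N$ a *$K$-neuron*.

When $K$ is the indicator of $[0,1)$, input $i$ is *active* during $D_i=[d_i,d_i+1)$. This is the spiking neuron of Maass and Schmitt [13] and Šíma [19], which we call the *rectangular neuron*. If the same rectangular pulses charge a membrane with time constant $\tau>0$, we obtain a *leaky integrate-and-fire neuron* [6]. Its normalized response is

$$K(t)=\frac{1-e^{-t/\tau}}{1-e^{-1/\tau}}\quad(0\le t\le1),\qquad K(t)=e^{-(t-1)/\tau}\quad(t\ge1). \tag{2}$$

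The reset after a spike plays no role, since the output only records whether a spike occurs.

We say that $K$ is *peaked* if it satisfies three conditions:

- $K$ is Lipschitz continuous.
- There is a finite set $P$ of *corners* such that $K'$ exists and is Lipschitz on each component of $\mathbb R\setminus P$, and $K'$ jumps by $\kappa_p\ne0$ at each $p\in P$.
- $K(p)=1$ for some $p\in P$.

The response (2) is peaked for every $\tau>0$. So is every continuous response with finitely many linear pieces, such as the triangular responses used by Maass [12], or trapezoids arbitrarily close to the rectangle.

A *membership query* returns the value of the unknown function at an input chosen by the learner. An *equivalence query* proposes a hypothesis and returns a counterexample if there is one [2]. The learner is *proper* if its hypotheses are neurons of the same kind as the target. A perceptron without delays is properly learnable in polynomial time from equivalence queries alone [14].

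With delays, finding a rectangular neuron consistent with a sample is NP-hard. This was proved for bounded integer delays in [13], for arbitrary delays and several input levels in [19], and for arbitrary delays and binary inputs by Šíma and Sgall [20]. These results restrict the hypothesis to be a neuron, and they do not allow the learner to stimulate the target. Šíma [19] asked whether the rectangular neuron is learnable with membership and equivalence queries. He also asked whether its representation problem is $\Sigma_2^p$-hard.

Section 2 contains our main result, a hardness theorem for peaked responses that allows both queries and arbitrary hypotheses. In Section 3 we prove an unconditional exponential lower bound for proper query learning of the rectangular neuron. In Section 4 we decide the question of $\Sigma_2^p$-hardness for both versions of the representation problem considered in [19], in one case assuming that the polynomial hierarchy does not collapse.

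## 2 An Integrate-and-Fire Neuron Is Not Learnable with Queries

In this section a *learner* receives $\varepsilon$, $\delta$, a bound on the bit length of the target's parameters, and labeled examples from an arbitrary distribution. In polynomial time it must output a Boolean circuit that has error at most $\varepsilon$ with probability at least $1-\delta$.

Klivans and Sherstov [11] proved that such a learner for intersections of polynomially many halfspaces over the Boolean cube would solve the $\tilde O(n^{1.5})$-unique shortest vector problem (uSVP) in randomized polynomial time. By complementation, the same holds for disjunctions of threshold gates. Recent hardness results for sparse gates [21] also concern random examples.

Without queries, this hardness transfers easily to rectangular neurons: each gate gets its own copy of the variables and its own time slot. However, the resulting functions are nonoverlapping perceptron networks, and these *are* learnable with membership queries [8].

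Angluin and Kharitonov [3] introduced digital signatures as a way of making membership queries useless, and we use their idea. Their target functions contain additional parts that verify a signature. A neuron has only one weight and one delay per input, so we divide the work differently. The weights verify the signature: the peak of the potential lies very close to the threshold exactly when the input is correctly signed. The delays, which are all nearly zero, determine the fine shape of this peak, and the shape evaluates an arbitrary disjunction of threshold gates.

We make the following assumption.

**(A)** There is a one-way function secure against polynomial-size circuits.

Under (A) there is a signature scheme with deterministic, stateless signing that has the following property [17], [7, Chapter 6]. A polynomial-size circuit, given the verification key and a signing oracle, produces a valid signature of a new message only with negligible probability.

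**Theorem 1.** *Assume (A) and let $K$ be peaked. Suppose that $K$-neurons are learnable from examples and membership queries when the learner is given $w_0,\dots,w_n$. Then disjunctions of $r$ threshold gates over $\{0,1\}^\ell$ are learnable from examples alone, in time polynomial in $\ell,r,1/\varepsilon,1/\delta$.*

We first construct the weights. Let integers $a_1,\dots,a_k,b$ and $r\ge1$ be given, and put

$$\theta=1+\sum_{j=1}^k|a_j|,\qquad a_0=\theta-b,\qquad L=2r+2,\qquad M=2+\theta(r+1)+\sum_{j=0}^k|a_j|.$$

The neuron has inputs $x_{ji}$ for $0\le j\le k$ and $0\le i\le L$. Define

$$\sigma_{ji}=(-1)^iM^{jL+i}\quad(1\le i\le L),\qquad \sigma_{j0}=\sigma_{j,L+1}=0,\qquad c_{ji}=\sigma_{ji}-\sigma_{j,i+1},$$

$$w_{j0}=a_j+c_{j0},\qquad w_{ji}=c_{ji}\quad(1\le i\le L). \tag{3}$$

For $z\in\{0,1\}^k$ we set $z_0=1$ and denote by $X(z)$ the input with $x_{ji}=z_j$ for all $j,i$. We write $w\cdot x=\sum_{j,i}w_{ji}x_{ji}$.

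**Lemma 2.** *We have $w\cdot x=\theta$ iff $x=X(z)$ for some $z$ with $\sum_{j=1}^ka_jz_j=b$.*

*Proof.* Summation by parts gives

$$w\cdot x-\theta=\Big(\sum_{j=0}^ka_jx_{j0}-\theta\Big)+\sum_{j=0}^k\sum_{i=1}^L\sigma_{ji}(x_{ji}-x_{j,i-1}).$$

The first term has absolute value less than $M$, and the $|\sigma_{ji}|$ are distinct positive powers of $M$. Hence the sum vanishes iff $x_{ji}=x_{j0}$ for all $j,i$ and $\sum_ja_jx_{j0}=\theta$. The last equation forces $x_{00}=1$ by the choice of $\theta$, and it then reads $\sum_{j\ge1}a_jx_{j0}=b$. □

**Lemma 3.** *Let $K$ be peaked. A bias can be computed in time polynomial in $r$ and the length of $a_1,\dots,a_k,b$ such that the following holds. For every disjunction $g$ of $r$ threshold gates over $\{0,1\}^k$ there are delays of polynomial bit length for which the $K$-neuron with weights (3) outputs*

$$\begin{cases}1&\text{if } w\cdot x>\theta,\\ 0&\text{if } w\cdot x<\theta,\\ g(z)&\text{if } w\cdot x=\theta\text{ and }x=X(z).\end{cases} \tag{4}$$

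*Proof.* Every Boolean threshold gate has integer weights of polynomial length [15]. After scaling, we can therefore assume that $g(z)=1$ iff $u_s(z)>0$ for some $1\le s\le r$, where

$$u_s(z)=\sum_{j=0}^ku_{sj}z_j,\qquad |u_{sj}|\le1.$$

Moreover, every positive value $u_s(z)$ is at least $\gamma=2^{-\mathrm{poly}(k)}$.

Call a corner $p$ a *top corner* if $K(p)=1$. At a top corner the left derivative is nonnegative and the right derivative is nonpositive. Thus $\kappa_p<0$, and the right derivative equals $-\lambda_p|\kappa_p|$ for some $\lambda_p\in[0,1]$. Let $\lambda$ be the least $\lambda_p$ over all top corners.

For each $j$ we define a continuous piecewise linear function $\Psi_j$ that vanishes outside $(0,r+1)$. Its values at $s=1,\dots,r$ are

$$\Psi_0(s)=u_{s0}+\lambda\theta s,\qquad \Psi_j(s)=u_{sj}\quad(j\ge1).$$

On each interval $[s-1,s]$, $1\le s\le r+1$, it first descends with slope $\sigma_{j,2s-1}$ and then ascends with slope $\sigma_{j,2s}$. The prescribed values at the two endpoints differ by at most $2+\theta r<M$, so there is a unique turning point inside the interval.

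Let $0=t_{j0}<t_{j1}<\dots<t_{jL}=r+1$ be the breakpoints of $\Psi_j$. The slope changes by $-c_{ji}$ at $t_{ji}$. Writing $\rho_+=\max(\rho,0)$, we get

$$\Psi_j(\rho)=-\sum_{i=0}^Lc_{ji}(\rho-t_{ji})_+,\qquad \sum_ic_{ji}=\sum_ic_{ji}t_{ji}=0. \tag{5}$$

The last two identities hold because $\Psi_j$ vanishes for large $\rho$. Note that $g$ affects the breakpoints but not the slopes.

For a small $\eta>0$, choose the delays and the bias as

$$d_{ji}=\eta\,t_{ji},\qquad w_0=-\theta-\eta^{3/2}.$$

All estimates below are uniform in $t$, $x$ and $g$. For fixed $K$, the factors hidden by $O(\cdot)$ are independent of $\eta$ and have logarithms polynomial in $r$ and the length of $a_1,\dots,a_k,b$.

Since $K$ is Lipschitz, every input satisfies

$$V(t)=(w\cdot x)K(t)+O(\eta). \tag{6}$$

Here $w\cdot x$ and $\theta\ge1$ are integers, and $K$ is nonnegative with maximum 1. This proves the first two cases of (4) for small $\eta$.

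Now let $w\cdot x=\theta$ and $x=X(z)$, and put $\Psi=\sum_{j=0}^kz_j\Psi_j$. We can write

$$K(t)=K_0(t)+\sum_{p\in P}\kappa_p(t-p)_+,$$

where $K_0$ has a Lipschitz derivative on $\mathbb R$. Taylor's formula and the two identities in (5) give $\sum_ic_{ji}K_0(t-d_{ji})=O(\eta^2)$. Applying the first formula in (5) to the remaining terms, we obtain

$$V(t)=\theta K(t)-\eta\sum_{p\in P}\kappa_p\Psi\Big(\frac{t-p}{\eta}\Big)+O(\eta^2). \tag{7}$$

For small $\eta$ the intervals $[p,p+\eta(r+1)]$, $p\in P$, are disjoint. Outside them, (7) gives $V(t)\le\theta+O(\eta^2)$. On the interval of a corner with $K(p)<1$ we have $V(t)=\theta K(p)+O(\eta)<\theta$. On the interval of a top corner, (7) becomes

$$V(p+\eta\rho)=\theta+\eta|\kappa_p|\big(\Psi(\rho)-\lambda_p\theta\rho\big)+O(\eta^2),\qquad 0\le\rho\le r+1. \tag{8}$$

The function $\Psi(\rho)-\lambda\theta\rho$ is convex on each $[s-1,s]$, since every $\Psi_j$ is. Its values at $0,1,\dots,r+1$ are

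$$0,\ u_1(z),\ \dots,\ u_r(z),\ -\lambda\theta(r+1).$$

If $g(z)=0$, this function is therefore nonpositive on $[0,r+1]$. As $\lambda_p\ge\lambda$, we get $V(t)\le\theta+O(\eta^2)$ for all $t$, and the neuron does not fire.

If $g(z)=1$, take $s$ with $u_s(z)\ge\gamma$ and a top corner with $\lambda_p=\lambda$. Then (8) gives $V(p+\eta s)\ge\theta+\eta|\kappa_p|\gamma-O(\eta^2)$, and the neuron fires.

All the requirements on $\eta$ are met by $\eta=4^{-q}$, where $q$ is a fixed polynomial in $r$ and the length of $a_1,\dots,a_k,b$. In particular, the bias does not depend on $g$. Finally, rounding the delays to multiples of $\eta^2$ changes $V$ by only $O(\eta^2)$, so delays of polynomial length suffice. □

*Proof of Theorem 1.* Let $\mathcal A$ be the assumed learner. Let $g$ be an unknown disjunction of $r$ threshold gates, with examples $v\in\{0,1\}^\ell$ drawn from an unknown distribution. Generate signature keys with security parameter at least $\ell+r+1/\varepsilon+1/\delta$. Build a circuit of NAND gates that checks whether a given string is a valid signature of $v$.

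We express acceptance by one linear equation, as in the usual reductions to subset sum. A gate with input bits $z',z''$ has output bit $z'''$ iff

$$z'+z''+2z'''-e=2$$

for some auxiliary bit $e$. Take one such equation for each gate, and another stating that the circuit outputs 1. On Boolean vectors the two sides of each equation differ by at most 3. Multiplying the equations by distinct powers of 4 and adding them therefore gives an equivalent equation $\sum_{j=1}^ka_jz_j=b$.

Every solution $z$ contains a message $v$ and a valid signature of $v$. Conversely, with the signing key we can compute a solution $z(v)$ for any $v$. Regard $g$ as a function of $z$ that reads only the message, and let $\mathcal N$ be the neuron of Lemma 3. We can compute its weights, its bias and a bound on its size without knowing $g$.

Run $\mathcal A$ with parameters $\varepsilon$ and $\delta/2$, and serve its requests as follows.

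- For an example, draw $(v,g(v))$ and return $(X(z(v)),g(v))$.
- For a membership query $x$ with $w\cdot x\ne\theta$, answer according to (4).
- For a membership query with $w\cdot x=\theta$, Lemma 2 provides a signed message $v$. If $v$ has already been drawn, return its label. Otherwise stop.

Until it stops, this is an exact simulation of $\mathcal A$ on the target $\mathcal N$, with examples distributed as $X(z(v))$.

Stopping yields a forged signature. Its probability is negligible, uniformly over $g$ and the distribution. Otherwise, fixing a suitable labeled sample for each of infinitely many security parameters would give a polynomial-size forger. After increasing the security parameter by a constant, we may assume that this probability is at most $\delta/2$.

Thus, with probability at least $1-\delta$, the learner $\mathcal A$ returns a circuit $h$ of error at most $\varepsilon$. The circuit $v\mapsto h(X(z(v)))$ has the same error with respect to $g$. □

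**Corollary 4.** *Assume (A) and that $\tilde O(n^{1.5})$-uSVP has no randomized polynomial-time algorithm. Then for every peaked $K$, and in particular for the leaky integrate-and-fire response (2), $K$-neurons are not learnable from examples and membership queries, even when only the delays are unknown.*

Equivalence queries can be simulated by examples [2]. The corollary therefore also excludes polynomial-time exact learning from membership and equivalence queries, with arbitrary circuits as hypotheses.

For piecewise linear $K$, Theorem 1 has a converse. The potential attains its maximum at one of the times $d_i+p$ with $p\in P$, so the neuron is a disjunction of $n|P|$ threshold gates. Under (A), learning one such neuron with queries is thus *equivalent* to learning arbitrary disjunctions of threshold gates without them.

Other common response functions are covered as soon as each input may reach the neuron through two synapses, each with its own weight and delay. Multiple synapses per connection are used, for example, in SpikeProp [5].

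**Corollary 5.** *Under the assumptions of Corollary 4, neurons with two synapses per input and unknown weights and delays are not learnable from examples and membership queries for any of the following responses: the rectangle, the exponential $e^{-\mu t}$, the alpha function $Cte^{-\mu t}$, and the double exponential $C(e^{-\mu t}-e^{-\mu't})$. Here $0<\mu<\mu'$ and $C$ normalizes the maximum.*

*Proof.* In the last two cases let $p$ be the maximizer of $K$, and choose a rational $c$ with $0<c\le e^{-\mu p}$. Since $e^{\mu t}K(t)$ is nondecreasing, the function $\tilde K(t)=K(t)-cK(t-p)$ satisfies $0\le\tilde K\le K$. Also $\tilde K(p)=1$, and $\tilde K'$ jumps by $-cK'(0+)\ne0$ at $p$. Hence $\tilde K$ is peaked. Two synapses per input realize the $\tilde K$-neuron of Lemma 3, and their delays can be rounded as before.

In the first two cases we establish (4) directly. The first synapses get the weights (3) and delay 0. Put $u_0=u_{r+1}=0$. For $1\le s\le r+1$, the second synapse of $x_{js}$ gets weight $\eta(u_{sj}-u_{s-1,j})$ and delay $s\eta^2$. All other second synapses get weight 0.

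Estimate (6) still holds. For $x=X(z)$ with $w\cdot x=\theta$, the contributions of the second synapses telescope to give

$$V(t)=K(t)\big(\theta+\eta u_s(z)\big)+O(\eta^2),\qquad s=\min\big(\lfloor t/\eta^2\rfloor,\,r+1\big),$$

except that $V(t)=O(\eta)$ for $t\ge1$ in the rectangular case. Since $K(s\eta^2)=1-O(\eta^2)$, the bias $-\theta-\eta^{3/2}$ yields (4). The simulation in the proof of Theorem 1 now applies. □

## 3 A Rectangular Neuron Requires Exponentially Many Proper Queries

We return to the rectangular neuron with one synapse per input. The approach suggested in [19] was to prove hardness of the representation problem and apply the theorem of Aizenstein et al. [1]. That would exclude efficient proper learning unless $NP=\text{co-}NP$. We show that the number of queries is exponential regardless of the computing time.

**Theorem 6.** *For $n\ge31$, every algorithm that exactly learns rectangular neurons with $n$ inputs from membership and proper equivalence queries makes at least $2^{\lfloor(n-4)/9\rfloor}-1$ queries in the worst case. This holds even if the target has no negative synaptic weights.*

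We construct a function $F$ that no neuron computes, together with exponentially many neurons that differ from $F$ on pairwise disjoint sets. Deriving a query bound from such a family is standard [2, 10]. The construction forces two pulses to overlap in one of two ways, and each way implies a different inequality between weights. Passing between overlaps and inequalities is in the spirit of the synchronization technique of [19].

For use in Section 4, the construction depends on integers $\alpha_1,\dots,\alpha_m\ge0$, $\beta_1,\dots,\beta_k\ge1$ and $T\ge0$, where $m\ge3$ and $k\ge0$. The notation is independent of Section 2. We identify a Boolean vector with the set of its ones, and write $w(X)$ for the total weight of a set $X$.

**Inputs.** For $1\le j\le m$ and $b\in\{0,1\}$ there are a *selector* $s_j^b$, an input $a_j^b$, a *light* input $g_j^b$ and a *heavy* input $h_j^b$. The six inputs $a_j^b,g_j^b,h_j^b$ form the *block* $B_j$. There are further inputs

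$$o_1,\dots,o_m,\qquad v_1,\dots,v_k,\qquad c_1,c_2,c_3,\qquad e,$$

which makes $9m+k+4$ in total. Let $Z$ consist of the blocks, the $o_j$ and the $v_i$.

**Weights.** Put

$$Q=10\Big(1+T+\sum_j\alpha_j+\sum_i\beta_i\Big),\qquad A_j=Q^{3(m-j)+1},\qquad G_j^1=QA_j,\qquad G_j^0=Q^2A_j.$$

Define *nominal weights* $\nu$ by

$$\nu(a_j^b)=A_j,\qquad \nu(g_j^b)=\nu(h_j^b)=G_j^b,\qquad \nu(o_j)=G_j^0-G_j^1+\alpha_j,\qquad \nu(v_i)=\beta_i,\qquad \nu(e)=0.$$

With $\Theta=3\nu(Z)$, also put

$$\nu(s_j^b)=\Theta-A_j-G_j^b,\qquad \nu(c_1)=\Theta-\sum_jA_j,$$

$$\nu(c_2)=\Theta-\sum_jG_j^0-T,\qquad \nu(c_3)=\Theta-\nu(Z)+\tfrac12.$$

The nominal weights of the selectors and of $c_1,c_2,c_3$ all lie between $2\nu(Z)$ and $\Theta-1$.

For $y\in\{0,1\}^m$ define *corrections* $\pi_y$ by the following table, where $U=m^2$.

| | $s_j^b$ | $a_j^b$ | $g_j^b$ | $h_j^b$ |
|---|---|---|---|---|
| $b=y_j$ | $U-1$ | $0$ | $-(U-1)$ | $0$ |
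| $b\ne y_j$ | $2U+m+1$ | $-U$ | $-(U+m+1)$ | $0$ |

In addition, $\pi_y(c_1)=-1$ and $\pi_y(e)=mU+1$, and all other corrections are 0. Let $\pi_*$ agree with $\pi_{0\dots0}$, except that every light input has correction $-(U+m+1)$.

The neuron $\mathcal N_y$ has bias $-\Theta$ and weights $\nu+\epsilon\pi_y$, where $\epsilon=1/(100m^3)$. These weights are positive. For each of the corrections $\pi$ above, $\epsilon\sum_i|\pi(i)|<1/2$. Thus corrections affect the comparison of a set with $\Theta$ only if its nominal weight is exactly $\Theta$.

**Delays.** Let $\Delta=1/(2m+1)$. For $1\le l\le2m+1$, call $[1+(l-1)\Delta,\,1+l\Delta)$ *window $l$*. A pulse with delay $l\Delta$ is active in windows $1,\dots,l$. A pulse with delay $1+(l-1)\Delta$ is active in windows $l,\dots,2m+1$. We give the selectors delays of the first kind, and the other inputs delays of the second kind, so that:

- $s_j^{1-y_j}$ is active up to window $2j-1$, and $s_j^{y_j}$ up to window $2j$;
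- $a_j^{y_j}$ is active from window $2j$, and the rest of $B_j$ from window $2j-1$;
- all remaining inputs are active from window $2m+1$.

The inputs active at any time before 1 are also active in the first window. Those active at any time from 2 on are also active in the last window. Since the weights are positive, only the windows matter.

Let $S_y(X)=1$ if $\mathcal N_y$ fires on $X$ in one of the first $2m$ windows. Let $H_y$ be the threshold gate of the last window, which reads all inputs except the selectors. Let $H_*$ be the same gate with corrections $\pi_*$. Then $\mathcal N_y$ computes $S_y\vee H_y$, and we define

$$F=S_{0\dots0}\vee H_*. \tag{9}$$

A *solution* is a pair $(u,z)\in\{0,1\}^m\times\{0,1\}^k$ with $\alpha\cdot u+\beta\cdot z=T$. For a solution put

$$C(u,z)=\{c_2\}\cup\{o_j:u_j=1\}\cup\{v_i:z_i=1\},$$

$$Y(u,z)=C(u,z)\cup\{e,g_1^{u_1},\dots,g_m^{u_m}\}.$$

**Lemma 7.** *The neuron $\mathcal N_y$ can differ from $F$ only on sets whose non-selector part is $Y(y,z)$ for a solution $(y,z)$. It accepts each such set $Y(y,z)$, while $F$ rejects it.*

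*Proof.* We first show that $S_y$ does not depend on $y$. A set without selectors has nominal weight at most $\nu(Z)$ in each of the first $2m$ windows, so $S_y$ rejects it. A set with at least two selectors fires in window 1.

Suppose that $s_j^b$ is the only selector in $X$, and put

$$X'=\big(X\cap(B_1\cup\dots\cup B_j)\big)\setminus\{a_j^{1-b}\}.$$

We claim that

$$S_y(X)=1\iff\nu(X')\ge A_j+G_j^b. \tag{10}$$

It suffices to examine the last window of $s_j^b$. The active part of $X$ there consists of $s_j^b$, $X'$, and possibly $a_j^{1-b}$. The last input is active only if $b=y_j$.

- If $\nu(X')>A_j+G_j^b$, the nominal weight exceeds $\Theta$.
- If $\nu(X')=A_j+G_j^b$, then $X'$ is $\{a_j^b,g_j^b\}$ or $\{a_j^b,h_j^b\}$. In either row of the table, the corrections of $X'\cup\{s_j^b\}$ have a nonnegative sum, so the neuron fires.
- Otherwise $\nu(X')\le G_j^b$, because $\nu(X')$ is a multiple of $A_j$. The nominal weight is then at most $\Theta$. It equals $\Theta$ only if $b=y_j$, $a_j^{1-b}\in X$, and $X'$ is $\{g_j^b\}$ or $\{h_j^b\}$. In that case the corrections sum to at most $(U-1)-U<0$.

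This proves (10).

It remains to compare $H_y$ and $H_*$ on selector-free sets of nominal weight $\Theta$. Such a set contains exactly one of $c_1,c_2,c_3$, and by integrality this is not $c_3$. Expand the equation $\nu(X)=\Theta$ in powers of $Q$. The coefficients of the positive powers have absolute value at most 3, and the constant term has absolute value less than $Q/10$. Hence all of them vanish, which leaves two types of sets.

*Type 1* consists of $c_1$, one of $a_j^0,a_j^1$ for each $j$, and possibly $e$. Without $e$, the corrections sum to a number in $[-mU-1,-1]$. Thus both gates accept iff $e$ is present.

*Type 2* consists of $C(u,z)$ for a solution $(u,z)$, one of $g_j^{u_j},h_j^{u_j}$ for each $j$, and possibly $e$. Without $e$, both gates accept iff no light input is present. With $e$ and at most $m-1$ light inputs, both accept, since

$$mU+1-(m-1)(U+m+1)=2.$$

The only remaining set is $Y(u,z)$. Its correction under $\pi_*$ is $1-m(m+1)<0$. Its correction under $\pi_y$ is

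$$m+1-(m+2)\,\big|\{j:u_j\ne y_j\}\big|,$$

which is nonnegative iff $u=y$. □

**Lemma 8.** *A rectangular neuron computes $F$ iff there is $y\in\{0,1\}^m$ such that no pair $(y,z)$ is a solution.*

*Proof.* If such a $y$ exists, then $\mathcal N_y$ computes $F$ by Lemma 7.

Conversely, let a neuron with arbitrary real weights $w$, bias $-\theta$ and arbitrary delays compute $F$. Say that two inputs *meet* if their activity intervals intersect. Call an accepted set *minimal* if deleting any one element makes it rejected. We use two observations.

(a) The elements of a minimal set $X$ meet pairwise, and $w(X)\ge\theta$. Indeed, an element that is inactive at a firing time could be deleted.

(b) If the elements of a rejected set $X$ meet pairwise, then $w(X)<\theta$. Indeed, finitely many pairwise intersecting intervals have a common point.

By the definition of $\nu$ and the proof of Lemma 7, the following sets are minimal for $F$:

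1. $\{s_j^0,s_j^1\}$, $\{s_j^b,a_j^b,g_j^b\}$ and $\{s_j^b,a_j^b,h_j^b\}$;
2. $Z\cup\{c_3\}$;
3. the sets of type 1 that contain $e$;
4. the sets of type 2 with no light input and without $e$;
5. the sets of type 2 with exactly one heavy input and with $e$.

By items 1 and 2, each of $s_j^1,a_j^0$ meets each of $s_j^0,a_j^1$. If $s_j^0$ and $a_j^1$ do not meet, then $s_j^1$ and $a_j^0$ are both active when the later of those two pulses starts, so they meet. Hence for every $j$ we can choose $y_j$ such that $s_j^{y_j}$ meets $a_j^{1-y_j}$.

Let $b=y_j$. The elements of $\{s_j^b,a_j^{1-b},h_j^b\}$ meet pairwise, by this choice and items 1 and 2. This set is rejected by (10) and because it contains none of $c_1,c_2,c_3$. Comparing it with the minimal set $\{s_j^b,a_j^b,g_j^b\}$ gives

$$w(h_j^{y_j})-w(g_j^{y_j})<w(a_j^{y_j})-w(a_j^{1-y_j}). \tag{11}$$

The set $\{c_1,a_1^{y_1},\dots,a_m^{y_m}\}$ is rejected, and its elements meet pairwise by item 3. Comparing it with the minimal set $\{c_1,e,a_1^{1-y_1},\dots,a_m^{1-y_m}\}$ gives

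$$\sum_j\big(w(a_j^{y_j})-w(a_j^{1-y_j})\big)<w(e). \tag{12}$$

Suppose that $(y,z)$ is a solution for some $z$. The set $Y(y,z)$ is rejected. Since $m\ge3$, any two of its elements lie in a common set from item 5, so they meet. Comparing $Y(y,z)$ with the minimal set $C(y,z)\cup\{h_1^{y_1},\dots,h_m^{y_m}\}$ gives

$$w(e)<\sum_j\big(w(h_j^{y_j})-w(g_j^{y_j})\big). \tag{13}$$

Inequalities (11)–(13) are contradictory. Therefore no pair $(y,z)$ is a solution. □

*Proof of Theorem 6.* Take $m=\lfloor(n-4)/9\rfloor$, $k=0$ and $\alpha_1=\dots=\alpha_m=T=0$. Surplus inputs get weight 0 and are ignored by $F$. Every $y$ now gives a solution. By Lemma 8, no neuron computes $F$. By Lemma 7, the $2^m$ neurons $\mathcal N_y$ differ from $F$ on nonempty, pairwise disjoint sets.

Answer each membership query according to $F$. Answer each equivalence query with an input on which the proposed neuron differs from $F$. Each answer is valid for all but at most one $\mathcal N_y$. After fewer than $2^m-1$ queries, two distinct targets remain consistent with all the answers. □

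Since $2^n$ membership queries always suffice, the proper query complexity of the rectangular neuron is $2^{\Theta(n)}$. The converse part of Lemma 8 did not use the lengths of the pulses. The bound therefore remains valid if hypotheses may choose a separate pulse length for every input.

## 4 The Complexity of the Representation Problem

The following problem was introduced in [19].

**Representation Problem** (RPN)
*Instance:* A DNF formula for a Boolean function $f$.
*Question:* Does some rectangular neuron compute $f$?

In the variant DLLT-RPN, the function is given as a disjunction of $O(n)$ threshold gates, a form that every rectangular neuron has. Šíma [19] proved that both problems are co-NP-hard and lie in $\Sigma_2^p$. For perceptrons without delays, the DNF problem is co-NP-complete [9], and it is solvable in polynomial time for formulas without negations [16].

We show that the question of $\Sigma_2^p$-hardness has different answers for the two variants.

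**Theorem 9.** *DLLT-RPN is $\Sigma_2^p$-complete.*

*Proof.* Membership is proved in [19, Theorem 5]. We reduce from the following $\Sigma_2^p$-complete problem [4, 18].

**Generalized Subset Sum**
*Instance:* Integer vectors $\alpha,\beta$ and an integer $T$, written in binary.
*Question:* Is there a Boolean vector $y$ such that $\alpha\cdot y+\beta\cdot z\ne T$ for all Boolean vectors $z$?

Complementing variables makes all coefficients nonnegative. We delete the zero entries of $\beta$ and pad $\alpha$ with zeros to length $m\ge3$. If $T<0$, the answer is trivially positive. Otherwise we construct the function $F$ in (9). It is a disjunction of $2m+1$ threshold gates on $9m+k+4$ variables, and the weights are computable in polynomial time. Lemma 8 states that the reduction is correct. □

**Theorem 10.** *RPN belongs to $P^{NP}$.*

*Proof.* For each variable, ask the NP oracle whether raising it can increase $f$ and whether raising it can decrease $f$. If both are possible, reject, because a neuron is monotone in each variable in the direction given by the sign of its weight. If neither is possible, set the variable to 0 and delete it. This does not affect representability.

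For each remaining variable, put $z_i=x_i$ or $z_i=1-x_i$ so that $f$ is nondecreasing in $z$. Delete the contradictory terms of the formula, and then delete all negated $z$-literals. By monotonicity, the resulting formula still represents $f$. Let it have $m$ terms.

We show that one more NP query suffices. Guess a neuron with parameters of polynomial length, which is no restriction [13, 19]. Require $w_i>0$ when $z_i=x_i$, and $w_i<0$ otherwise, as every neuron computing $f$ must satisfy. There are at most $2n+1$ sets $W$ that occur as the set of active inputs at some time. The neuron is the disjunction, over these sets, of the monotone gates

$$\sum_{i\in W}|w_i|z_i\ge\theta_W,\qquad\text{where}\quad\theta_W=-w_0+\sum_{i\in W,\ w_i<0}|w_i|. \tag{14}$$

Write $\omega(X)=\sum_{i\in X}|w_i|$, and identify $z$ with the set of its ones. By monotonicity, the neuron computes $f$ iff it accepts each of the $m$ terms, viewed as sets, and every $W$ satisfies

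$$\max\{\omega(X):X\subseteq W,\ f(X)=0\}<\theta_W, \tag{15}$$

where an empty maximum is $-\infty$. The terms are easy to check, so it remains to verify (15).

Fix $W$, set all $z_i$ outside $W$ to 0, and order $W$ by delays. Since the pulses have equal length, every other active set intersects $W$ in a prefix or a suffix. Cut $W$ at any position, and let $L$ and $R$ range over subsets of the left and right parts.

We claim that if the neuron computes $f$, there are at most $(m+1)^2+1$ distinct subfunctions $R\mapsto f(L\cup R)$. Each prefix or suffix either lies within one part or contains one part entirely. Grouping the gates (14) accordingly gives

$$f(L\cup R)=\varphi(L)\vee\psi(R)\vee[\omega(L)\ge p(R)]\vee[\omega(R)\ge q(L)], \tag{16}$$

where $\varphi,\psi$ are Boolean functions and $p,q$ take values in $\mathbb R\cup\{+\infty\}$.

Each subfunction is a disjunction of some of the right parts $R_1,\dots,R_{m'}$ of the surviving terms, where $m'\le m$. It is therefore determined by its values at these sets. If $\varphi(L)=1$, it is the constant 1. Otherwise, by (16), those values are determined by

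$$\{j:p(R_j)\le\omega(L)\}\qquad\text{and}\qquad\{j:\omega(R_j)\ge q(L)\}.$$

As $L$ varies, each of these two sets ranges over a chain with at most $m+1$ members. This proves the claim.

Now move the cut from left to right. Represent each subfunction by its list of minimal terms, which is canonical for monotone functions. Store with it the largest $\omega(L)$ that produces it. Substituting 0 and 1 for the next variable, removing absorbed terms and merging equal lists updates this table in time polynomial in its size. Reject the guess if the table ever has more than $(m+1)^2+1$ entries. At the end, the entry of the constant 0, if present, holds the maximum in (15).

This verification runs in polynomial time and never accepts an incorrect neuron. By the claim, it accepts every correct one. □

**Corollary 11.** *RPN is not $\Sigma_2^p$-hard unless the polynomial hierarchy collapses to $P^{NP}$.*

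## 5 Conclusion

Under standard cryptographic assumptions, unknown delays alone make a single leaky integrate-and-fire neuron hard to learn, whatever hypotheses the learner uses and whatever binary inputs it presents. For continuous piecewise linear responses, and given one-way functions, the task is equivalent to learning intersections of polynomially many halfspaces from random examples. For the rectangular neuron, proper exact learning takes $2^{\Theta(n)}$ queries unconditionally. Its representation problem is $\Sigma_2^p$-complete for disjunctions of threshold gates and lies in $P^{NP}$ for DNF.

These are worst-case results. The hard neurons have parameters of polynomial bit length, but their weights are exponentially large, and in Section 2 their delays are exponentially fine. It would be interesting to know whether Corollary 4 survives when both are limited to polynomially many levels. Our method also needs a corner at the maximum of the response, so it does not decide the case of the alpha function with one synapse per input.
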